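# Mixing Integer and Fractional Gradients Beats Every Single Order in On-Line Learning of a Sparse Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract:** Experiments suggest that backpropagation (BP) with a mixed integer-fractional (MIF) gradient outperforms fractional-order BP (FBP), which in turn outperforms ordinary BP. This paper proves that ranking for on-line training of a three-layer sigmoid network with a constant learning rate and fixed output weights. The $n$ inputs are Gaussian. The labels come from a one-neuron teacher with $k$ nonzero weights and a small fixed signal strength, where $\ln^5 n\le k\le n^{c}$. For a student with one hidden neuron, we count the examples needed to reduce the time-averaged excess error to a small constant. MIF of order $1/\ln n$ needs $\Theta(k\ln n)$, which is optimal. FBP needs $\exp(\Theta(\sqrt{\ln n\ln k}))$ under the best choice of order in $(0,1]$, learning rate and nondegenerate initialization. BP needs at least $n/2$. If training begins with a random period of uninformative labels, the MIF bound is unchanged, and the FBP lower bound extends to widths up to $\exp(c\sqrt{\ln n\ln k})$, for effective learning rates $O(k^{-1/3})$.

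**Keywords:** BP neural networks; fractional-order differentiation; on-line learning; sample complexity; lower bounds

## 1. Introduction

Integer-order gradient descent gives every weight the same learning rate. The usual Caputo-type gradient of order $\alpha$ multiplies the rate of a weight $w$ by $|w|^{1-\alpha}$. Wang et al. [1] and Bao et al. [2] established convergence results for BP networks trained with gradients of this type. Zhang et al. [3] added the two gradients together. They gave a convergence analysis for bounded weights and found on MNIST that the mixture was more accurate than either ingredient. A convergence theorem does not explain this finding, since it does not rank the three methods.

Several lines of work explain why a weight-dependent rate can improve on BP. Kivinen and Warmuth [4] and Gentile [5] showed that multiplicative and $p$-norm updates learn sparse targets at a cost logarithmic in the dimension. Kivinen et al. [6] showed that additive updates cannot. In continuous time FBP is a mirror flow, and Jacobs and Montúfar [7] described the implicit bias of such flows in homogeneous networks.

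Mixtures have also been studied. Ghai et al. [8] interpolated between additive and multiplicative updates. Jacobs et al. [9] combined the two to facilitate sign changes, with a rate that corresponds to the limit $\alpha\to0$ of MIF. Zhou and Ge [10] constructed a mixed parametrization that improves on both minimum $\ell_1$ and minimum $\ell_2$ interpolation. For stochastic training, HaoChen et al. [11] and Chen et al. [12] showed that multiplicative noise drives weights towards zero.

To our knowledge, none of these results shows that a mixture beats the *best single order*. That comparison decides whether mixing achieves anything that tuning $\alpha$ does not.

The main contribution of this paper is to settle the comparison for on-line learning of a sparse noisy neuron, with a constant learning rate and fixed output weights. A single order faces a conflict. It must be small to keep the irrelevant weights small, but a small order lets gradient noise trap weights at zero. The best compromise costs $\exp(\Theta(\sqrt{\ln n\ln k}))$ examples. The integer term removes the trap and gives the optimal cost $\Theta(k\ln n)$. The MIF upper bound uses the potential method of [4,5,8], and one lemma uses a square-root potential as in [11]. The principal new results are the bounds for FBP.

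Section 2 describes the model. Section 3 states and proves the theorems. Section 4 compares the algorithms and lists the limitations, and Section 5 concludes.

## 2. Method

### 2.1. Network Structure

Let $f(y)=1/(1+e^{-y})$. The network has $n$ inputs, $h$ hidden neurons and the output

$$z(\mathbf x)=f\Big(q_0+\sum_{j=1}^h q_jf(P_j\mathbf x)\Big),\qquad P_j=(p_{j1},\dots,p_{jn}).$$

We write $R_j=\|P_j\|$ for the Euclidean norm. The *matched network* has $h=1$, $q_0=-1/2$ and $q_1=1$. Its output is $g(w\cdot\mathbf x)$, where $w=P_1$ and $g(y)=f(f(y)-1/2)$.

### 2.2. Learning Problem

The teacher $w^*$ is supported on a uniformly random set $S$ of $k$ coordinates. Its nonzero entries are $\pm a$ with independent fair signs, where $a=\gamma/\sqrt k$.

At iteration $l$ a fresh input $\mathbf x^l\sim N(0,I_n)$ arrives with a label $\hat z^l\in\{0,1\}$. Before an onset time $s$, the label is a fair coin. From time $s$ on, it equals 1 with probability $g(w^*\cdot\mathbf x^l)$. Ordinary learning is the case $s=0$. The excess error and its time average are

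$$\mathcal E=\mathbb E_{\mathbf x}\big(z(\mathbf x)-g(w^*\cdot\mathbf x)\big)^2,\qquad \bar{\mathcal E}(T)=\mathbb E\Big[\frac1T\sum_{l=s}^{s+T-1}\mathcal E^l\Big].$$

The constant output $1/2$ has excess error $\mathcal E_0=\operatorname{Var}g(w^*\cdot\mathbf x)>0$.

### 2.3. Algorithms

Let $0<\alpha\le1$, $\beta=1-\alpha$ and $E^l=\frac12(\hat z^l-z(\mathbf x^l))^2$. We use the fractional gradient of [3], with an absolute value so that it is real for negative weights:

$$D^\alpha_{p}E^l=\frac{|p|^{\beta}}{\Gamma(2-\alpha)}\frac{\partial E^l}{\partial p}.$$

Each hidden weight $p$ is updated once per example.

- **Algorithm 1 (BP):** $p\leftarrow p-\eta\,\partial E^l/\partial p$.
- **Algorithm 2 (FBP):** $p\leftarrow p-\eta D_p^\alpha E^l$.
- **Algorithm 3 (MIF):** $p\leftarrow p-\eta(\partial E^l/\partial p+\tau D^\alpha_pE^l)$.

BP is FBP with $\alpha=1$. Put $\theta=n^{-4}$ and choose $\tau=\Gamma(2-\alpha)\theta^{-\beta}$. The updates then take the form

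$$p_{ji}\leftarrow p_{ji}+\lambda_j\,d(p_{ji})\,\rho_jx_i,\qquad \rho_j=\operatorname{sgn}(q_j)(\hat z-z)z(1-z)f'(P_j\mathbf x).\tag{1}$$

For FBP, $d(p)=|p|^\beta$ and $\lambda_j=\eta|q_j|/\Gamma(2-\alpha)$. For MIF, $d(p)=\theta^\beta+|p|^\beta$ and $\lambda_j=\eta\tau|q_j|/\Gamma(2-\alpha)$. We omit neurons with $q_j=0$, and drop the index $j$ for the matched network.

## 3. Convergence Analysis

The analysis uses three assumptions.

**Assumption 1.** *The learning rate is constant. The output weights are fixed, and $\sum_{j\ge0}|q_j|\le Q$ for a constant $Q\ge3/2$.*

**Assumption 2.** *We have $\ln^5n\le k\le n^{10^{-7}}$, and $\gamma>0$ is a sufficiently small absolute constant.*

**Assumption 3.** *The initial weights are independent of the teacher, the data and $s$. They satisfy $\mathbb E\big|\ln|p^0_{ji}|\big|\le\ln^2n$.*

Assumption 3 covers Gaussian initialization at any polynomial scale. Define

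$$L=\sqrt{\ln n\ln k},\qquad M=e^{L/1000},\qquad \alpha_0=\sqrt{\ln k/\ln n}.$$

Then

$$n^{\alpha_0}=k^{1/\alpha_0}=e^L=M^{1000}\le n^{1/3000},\qquad k^2\le M.\tag{2}$$

For each algorithm, let $T(\varepsilon)$ be the least $T$ for which some order, learning rate and admissible initialization give $\bar{\mathcal E}(T)\le\varepsilon$. Constants $c,C>0$ depend only on $\gamma$ and $Q$. Throughout, $n$ is large, and $o(1)$ is uniform in the parameters of the algorithm.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, the network is matched and $s=0$. There is $\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$,*

$$ck\ln n\le T_{\rm MIF}(\varepsilon)\le C\varepsilon^{-2}k\ln n,$$

$$e^{L/1000}\le T_{\rm FBP}(\varepsilon)\le\lceil e^{20L}\rceil,\qquad T_{\rm BP}(\varepsilon)\ge n/2.$$

*The bound $ck\ln n$ holds for every algorithm that trains this network.*

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $h\le M$, and $s$ is independent and uniform on $\{0,\dots,\lceil M^{30}\rceil-1\}$.*

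*(i) For FBP of any order, with $\eta\max_{j\ge1}|q_j|\le\frac12k^{-1/3}$, we have $\bar{\mathcal E}(T)\ge\mathcal E_0-o(1)$ for all $T\le M$.*

*(ii) Let $q_0=-1/2$ and $q_j=1/h$, and start every hidden weight at $n^{-4}$. For each fixed $\varepsilon\in(0,1)$, MIF of order $1/\ln n$ with a suitable learning rate gives $\bar{\mathcal E}(T)\le\varepsilon$ for some $T\le C\varepsilon^{-2}k\ln n$.*

Below, $\mathbb E_l$ denotes expectation given the teacher and the history before example $l$, and $\Delta$ denotes a one-step increment. We often use the supermartingale maximal inequality. If $X_l\ge0$ and $\mathbb E_l\Delta X\le\delta$ before a stopping time $\sigma$, then

$$\mathbb P\Big(\max_{l\le N\wedge\sigma}X_l\ge v\Big)\le\frac{\mathbb EX_0+N\delta}{v}.\tag{3}$$

### 3.1. Upper Bounds

In this subsection the network is matched, $\alpha\le1/20$, $s\le n$ and $n^{-10}\le|w_i^0|\le\theta$. Gaussian integration by parts gives

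$$\mathbb E_l[\rho\,\mathbf x]=Aw^*-Bw,$$

where, with $y=w\cdot\mathbf x$ and $y^*=w^*\cdot\mathbf x$,

$$A=\mathbb E_l[g'(y^*)g'(y)],\qquad B=\mathbb E_l\big[g'(y)^2-(g(y^*)-g(y))g''(y)\big].$$

Before time $s$, the same formulas hold with $w^*$ replaced by $0$.

Put $A_0=g'(0)^2$. The derivatives of $g$ are bounded, so $A,B=A_0+O(\|w\|+\gamma)$ and $A-B=O(\|w-w^*\|)$, with absolute constants. Also $Aw^*-Bw=A(w^*-w)+(A-B)w$. We can therefore fix $\gamma\le1/40$ so small that $\|w\|\le20\gamma$ implies

$$A,B\in[0.9A_0,1.1A_0],\qquad (w-w^*)\cdot(Aw^*-Bw)\le-\tfrac12A_0\|w-w^*\|^2.\tag{4}$$

Let $\sigma$ be the first time $l$ at which $\|w_S\|>19\gamma$, or $\|w_{S^c}\|_1>1/n$, or both $l\le s$ and $\|w\|_1>1/n$. Then (4) holds before $\sigma$.

**Lemma 1.** *For MIF or FBP, if $\kappa:=\lambda\theta^{-\alpha}\le ca$ with $c$ small, then $\mathbb P(\sigma\le2n)\le C/n$.*

**Proof.** We have $\lambda d(v)\le2\kappa\max(\theta,|v|)$ and $|\rho|\le1$. Suppose first that $i\notin S$ or $l<s$. Then

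$$\Delta|w_i|\le\operatorname{sgn}(w_i)\Delta w_i+2|\Delta w_i|\mathbf 1\{|\Delta w_i|>|w_i|\}.$$

The first term has nonpositive mean, because $B>0$. If $|w_i|\le\theta$, the second has mean at most $4\kappa\theta\le\theta$. Otherwise it vanishes unless $|x_i|>1/(2\kappa)$, and its mean is at most $e^{-k/8}\le\theta$. By (3), each of the two $\ell_1$ conditions causes $\sigma\le 2n$ with probability at most $n^2\theta(2n+1)\le3/n$.

For $l\ge s$, put

$$d_i=d(w_i),\quad Y=\|w_S\|^2,\quad D=\sum_Sd_iw_i^2,\quad X=\rho\sum_Sd_iw_ix_i.$$

Then $\Delta Y/\lambda\le2X+\lambda\sum_Sd_i^2x_i^2$. Moreover, $|X|$ is at most the modulus of a centered Gaussian variable of variance $\le2D$. For a small constant $t>0$, the Cauchy–Schwarz inequality gives

$$\ln\mathbb E_le^{t\Delta Y/\lambda}\le2t\,\mathbb E_lX+Ct^2D+2t\lambda\sum_Sd_i^2.\tag{5}$$

The right side is always at most $C$.

Suppose that $Y\ge100\gamma^2$, and let $D'$ be the part of $D$ coming from $|w_i|>4a$. Then $D'\ge84\gamma^2d(4a)$ and $D\le1.2D'$. By (4),

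$$\mathbb E_lX\le-0.6A_0D'+4.4A_0\gamma^2d(4a)\le-0.4A_0D.$$

Since $d(v)/v^2$ decreases for $v>0$, the same splitting gives $\lambda\sum_Sd_i^2\le2\lambda d(4a)D/a^2\le16\kappa D/a$. Hence (5) is nonpositive when $t$ and $c$ are small.

It follows that $e^{tY/\lambda}$ has drift at most $Ce^{100t\gamma^2/\lambda}$. By (3), $Y$ exceeds $361\gamma^2$ with probability at most $Cne^{-261t\gamma^2/\lambda}$. This is at most $1/n$, because $1/\lambda\ge\sqrt k\ge\ln^{5/2}n$. □

Next, choose a scale $b\in[n^{-10},\theta]$ with $\kappa_b:=\lambda b^{-\alpha}\le k^{-1/2}$. For MIF take $b=\theta$. Put

$$\tilde d(v)=b^\beta+|v|^\beta,\qquad \omega_i=d(w_i)/\tilde d(w_i)\le1.$$

**Lemma 2.** *Let $\phi'=\chi/\tilde d$, where $\chi$ is 1-Lipschitz and $|\chi(w_i)|\le1$. For $s\le l<\sigma$,*

$$\mathbb E_l\Delta\phi(w_i)\le\lambda\omega_i\Big[\chi(w_i)(Aw_i^*-Bw_i)+C\lambda\tilde d(w_i)+C\kappa_b^\beta|\chi(w_i)|\Big]+n^{-10}.\tag{6}$$

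**Proof.** The first term is the mean of $\phi'(w_i)\Delta w_i$. Suppose that $|x_i|\le\ln n$. For $v$ between $w_i$ and $w_i+\Delta w_i$,

$$|\tilde d(v)-\tilde d(w_i)|\le|\Delta w_i|^\beta\le(2\kappa_b|x_i|)^\beta\tilde d(w_i)\le\tfrac12\tilde d(w_i).$$

Consequently,

$$|\phi'(v)-\phi'(w_i)|\le\frac{2|\Delta w_i|+2|\chi(w_i)|(2\kappa_b|x_i|)^\beta}{\tilde d(w_i)}.$$

Multiplying by $|\Delta w_i|\le\lambda\omega_i\tilde d(w_i)|x_i|$ and taking means gives the next two terms. If $|x_i|>\ln n$, the Taylor remainder is at most $C(1+x_i^2)/b$. This case contributes at most $n^{-10}$. □

Define the potential

$$\Phi=\sum_{i\in S}\int_{w_i^*}^{w_i}\frac{v-w_i^*}{\tilde d(v)}\,dv\ge0.$$

Since $\int_0^1dv/\tilde d(v)\le1+10\ln n$, we have $\Phi^s\le C\sqrt k\ln n$ when $s<\sigma$. Summing (6) over $S$ gives

$$\mathbb E_l\Delta\Phi\le\lambda\Big[\sum_S\omega_i(w_i-w_i^*)(Aw_i^*-Bw_i)+C\kappa_b^\beta\sqrt k\Big]+n^{-9}.\tag{7}$$

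**Proposition 1.** *Fix $\varepsilon\in(0,1)$. MIF with $\lambda=c\varepsilon k^{-1/2}n^{-5\alpha}$ gives $\bar{\mathcal E}(T)\le\varepsilon$ at $T=\lceil C\varepsilon^{-2}kn^{5\alpha}\ln n\rceil$.*

**Proof.** Here $\omega_i=1$ and $\kappa_b=\kappa=c\varepsilon k^{-1/2}n^{-\alpha}$. Since $\sqrt k/(c\varepsilon)\le n^\beta$, we have $\kappa^\beta\sqrt k\le c\varepsilon$. By (4), the sum in (7) is at most $-\frac12A_0\|w-w^*\|^2+Cn^{-2}$. Also $\mathcal E\le\min(1,\|w-w^*\|^2)$ and $T\le n$. Summing (7) up to $\sigma$ and applying Lemma 1, we obtain

$$\bar{\mathcal E}(T)\le\frac{C\sqrt k\ln n}{\lambda T}+C\kappa^\beta\sqrt k+o(1)\le\varepsilon.\qquad\square$$

**Proposition 2.** *For $s=0$, FBP with $\alpha=\alpha_0$ and $\lambda=e^{-10L}$ gives $\bar{\mathcal E}(T)=o(1)$ at $T=\lceil e^{20L}\rceil$.*

**Proof.** By (2), Lemma 1 applies and $\lambda^{1/\alpha}=n^{-10}$. Take $b=n^{-10}e^{2L}$, so that $\kappa_b=k^{-2}$, and put $b_0=n^{-10}e^{-L}$. Fix $i\in S$, with $w_i^*=a$ by symmetry. We show that $w_i$ spends an expected fraction $o(1)$ of the time in $[-a/4,a/4]$.

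First, apply (6) with $\chi(v)=-(a/2-v)_+$ and $\phi(a/2)=0$. Then $\phi\ge0$ and $\phi(w_i^0)\le C\ln n$. For $w_i\le a/2$ we have $Aa-Bw_i\ge A_0a/3$, while $\kappa_b^\beta=o(a)$. Hence

$$\mathbb E_l\Delta\phi\le-c\lambda\omega_ia(a/2-w_i)_++C\lambda^2.$$

If $|w_i|\ge b_0$, then $\omega_i\ge\frac12e^{-3L}$. So the expected fraction of steps before $\sigma$ with $b_0\le|w_i|\le a/4$ is at most

$$Cke^{3L}\Big(\frac{\ln n}{\lambda T}+\lambda\Big)=o(1).$$

Second, put $X=\ln(n^{-10}/|w_i|)$. The update (1) reads

$$X^{l+1}=\beta X^l+Z,\qquad Z=-\ln\Big|\rho x_i+\frac{w_i}{\lambda|w_i|^\beta}\Big|.$$

We claim that, for $l<\sigma$ and $t\ge0$, the event $\{Z>t,\ |x_i|\le\ln n\}$ has conditional probability at most $Ce^{-t}$. If $|w_i|>a$, the event is empty. Otherwise, fix the label and the other inputs, and let $\rho_0$ be the value of $\rho$ at $x_i=0$. The function $\ln|\rho|$ is Lipschitz in $w\cdot\mathbf x$, and $a\ln n=o(1)$. Hence $x_i\mapsto\rho x_i$ has derivative $(1+o(1))\rho_0$ on $|x_i|\le\ln n$. Since $1/|\rho_0|\le C\exp|w\cdot\mathbf x-w_ix_i|$ has bounded mean, summing over the two labels proves the claim.

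Kill the process at $\sigma$, or when an input with $|x_i|>\ln n$ occurs. Killing by time $T$ has probability $o(1)$. As $X^0\le0$, induction bounds the mean of $X^l_+$ on survival by $C/\alpha$. Therefore

$$\mathbb P(|w_i^l|<b_0)\le\frac{C}{\alpha L}+o(1)=\frac{C}{\ln k}+o(1)=o(1).$$

Finally, $1-\omega_i\le n^{-5}$ when $|w_i|>a/4$. By (4), the sum in (7) is at most

$$-\tfrac12A_0\|w-w^*\|^2+Ca^2\,\#\{i\in S:|w_i|\le a/4\}+o(1).$$

Summing (7) over time completes the proof. □

### 3.2. A Single Order Near Zero

We now consider FBP on any network satisfying Assumption 1. The output $z$ is bounded away from 0 and 1, so

$$ce^{-|P_j\mathbf x|}\le|\rho_j|\le e^{-|P_j\mathbf x|}.\tag{8}$$

Put $\xi=\rho_jx_i$ and $u=|p_{ji}|^\alpha/\lambda_j$. The update multiplies $p_{ji}$ by $1\pm\xi/u$.

Decompose $x_i$ into a multiple of $P_j\mathbf x$ and an independent part, and treat $R_j\le1$ and $R_j>1$ separately. For $|p_{ji}|\le1/2$, (8) gives

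$$\mathbb E_l\xi^2\ge\frac c{1+R_j},\qquad \mathbb E_l|\xi|^3\le\frac C{1+R_j}.\tag{9}$$

Gaussian integration by parts and $|f''|\le f'$ give

$$|\mathbb E_l\xi|\le C\frac{a+|p_{ji}|}{1+R_j}+C\sum_{m=1}^h|q_m||p_{mi}|\,\mathbb E_l[f'(P_j\mathbf x)f'(P_m\mathbf x)].\tag{10}$$

When $\alpha<\alpha_0$ and $\lambda_j\le k^{-1/3}$, define the two levels

$$w_-=(\lambda_jk^{1/8})^{1/\alpha},\qquad w_+=(\lambda_jk^{1/4})^{1/\alpha}.$$

By (2), $w_+\le M^{-80}$ and $w_+/w_-\ge M^{125}$.

**Lemma 3 (trap).** *Let $\alpha<\alpha_0$ and $\lambda_j\le k^{-1/3}$. Suppose that $|p_{ji}|\le M^{60}w_-$ at a stopping time. With conditional probability at least $1-M^{-30}$, it stays at most $w_+$ for the next $M$ steps, or up to and including the first time that*

$$|\mathbb E_l\xi|\le\frac{k^{-1/3}}{1+R_j}\tag{11}$$

*fails, whichever comes first.*

**Proof.** For all real $y$,

$$|1+y|^{1/2}\le1+\frac y2-\frac{y^2}8+C|y|^3.\tag{12}$$

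If $w_-\le|p_{ji}|\le w_+$, then $k^{1/8}\le u\le k^{1/4}$. By (9), (11) and (12),

$$\mathbb E_l\Delta|p_{ji}|^{1/2}\le\frac{|p_{ji}|^{1/2}}{1+R_j}\Big(\frac{k^{-1/3}}{2u}-\frac c{u^2}+\frac C{u^3}\Big)\le0.$$

If $|p_{ji}|<w_-$, the next modulus is at most $w_-(1+|x_i|)$, so the drift is at most $2w_-^{1/2}$. By (3), the probability of escape is at most $(M^{30}+2M)(w_-/w_+)^{1/2}\le M^{-30}$. □

The next lemma describes a typical weight. A large order inflates it, and a small order draws it into the trap.

**Lemma 4.** *Let $h\le M$, $H\le2M^{30}$ and $\lambda_j\ge M^{-3}$. Independently of the training run, choose $l$ uniformly from $\{0,\dots,H-1\}$ and $I$ uniformly from $\{1,\dots,n\}$.*

*(a) If $\alpha\ge\alpha_0$ and $1\le R\le M^6$, then*

$$\mathbb P(R_j^l\le R)\le CR\ln^2n/H+n^{-1/50}.$$

*(b) If $\alpha<\alpha_0$, $\lambda_j\le k^{-1/3}$ and $H\ge M^{30}$, then, with $b_j=\max(w_-,e^{-2M})$,*

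$$\mathbb P\big(R_j^l\le M^6,\ |p^l_{jI}|\ge M^{60}b_j\big)\le M^{-4}.$$

**Proof.** We first decouple the weight from the error signal. Let $\Pi$ project onto the span of $P_1,\dots,P_h,w^*$. Given the history, $I$, $\Pi\mathbf x$ and the label, $\rho_j$ is determined and

$$x_I\sim N\big((\Pi\mathbf x)_I,\,1-\Pi_{II}\big).$$

The total variation distance of this law from $N(0,1)$ is at most $|(\Pi\mathbf x)_I|+C\Pi_{II}$. Its mean is at most $C\sqrt{(h+1)/n}$, since $I$ is independent of $\Pi$.

Successive maximal couplings thus give standard normal variables $G^l$, each independent of the history and of $(\Pi\mathbf x^l,\hat z^l)$. The process

$$\tilde w^{l+1}=\tilde w^l+\lambda_j|\tilde w^l|^\beta\rho_j^lG^l,\qquad \tilde w^0=p^0_{jI},$$

coincides with $p_{jI}$ up to time $H$, except with probability $n^{-1/3}$. In this proof, the history includes $I$ and $\tilde w$, and $u=|\tilde w|^\alpha/\lambda_j$.

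We also need an occupation bound. Suppose that $V\ge0$ and $\mathbb E_l\Delta V\le-r_lV_l+C$ with $r_l\ge0$. For $v\ge1$, concavity shows that $\ln(1+V/v)$ has drift at most $-\frac12r_l\mathbf 1\{V_l\ge v\}+C/v$. Hence

$$\frac1H\sum_{l<H}\mathbb E\big[r_l\mathbf 1\{V_l\ge v\}\big]\le\frac{2\,\mathbb E\ln(1+V_0)}H+\frac{2C}v.\tag{13}$$

(a) Take $V=(n^{-1/5}/|\tilde w|)^{1/2}$ and $m(t)=\mathbb E|1+tG|^{-1/2}$. Then

$$m(t)\le\min(1+Ct^2,\,Ct^{-1/2}),\qquad \mathbb E_lV_{l+1}=V_l\,\mathbb E_lm(|\rho_j|/u).$$

If $V_l\le1$, the last expression is at most $C$. Otherwise $K:=\ln(1/u)\ge\ln M$, by (2).

Put $Y=|P_j\mathbf x|$. By (8), there is a constant $C_1$ such that $m(|\rho_j|/u)\le1/2$ when $Y\le K-C_1$. In all cases $m(|\rho_j|/u)\le1+Ce^{2(K-Y)}$.

The density of $Y$ is decreasing. Let $\nu$ be its value at $K-C_1$. The region $Y>K-C_1$ contributes at most $C\nu$ to $\mathbb E_l(m-1)$. The region $Y\le K-C_1$ has probability at least $(K-C_1)\nu$. Since $K$ is large,

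$$\mathbb E_lm(|\rho_j|/u)\le1-\tfrac14\mathbb P_l(Y\le K-C_1)\le1-\frac c{1+R_j}.$$

Thus (13) applies with $r_l=c/(1+R_j^l)$, and we take $v=n^{1/40}$. When $R_j^l\le R$, at most $R^2\sqrt n$ coordinates exceed $n^{-1/4}$ in modulus. All the others have $V\ge v$. Assumption 3 now gives (a).

(b) Take $V=(|\tilde w|/b_j)^{1/2}$. If $|\tilde w|<w_-$, then $\mathbb E_lV_{l+1}\le2$, and we put $r_l=0$. Otherwise $u\ge k^{1/8}$. Since $\rho_jG$ has mean zero, (8) and (12) give $\mathbb E_l\Delta V\le-r_lV_l$ with

$$r_l=\frac c{(1+R_j^l)u^2}.$$

On the event in (b), if the coupling holds, then $V_l\ge M^{30}$ and $u\le M^9$, so $r_l\ge cM^{-24}$. Also $\mathbb E\ln(1+V_0)\le2M$. Taking $v=M^{30}$ in (13) bounds the probability by $CM^{-5}+n^{-1/3}\le M^{-4}$. □

### 3.3. Proofs of the Theorems

**Proof of Theorem 1.** The upper bounds follow from Proposition 1, with $\alpha=1/\ln n$, and from Proposition 2.

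With probability at least $c$, the input satisfies both $|w^*\cdot\mathbf x|\le2\gamma$ and $|(w-w^*)\cdot\mathbf x|\ge\|w-w^*\|$. Since $g'>0$, it follows that

$$\mathcal E\ge c\min(1,\|w-w^*\|^2).\tag{14}$$

Suppose that $\bar{\mathcal E}(T)\le\varepsilon_0$, and choose $l$ uniformly from $\{0,\dots,T-1\}$.

*Arbitrary algorithms.* By (14), $\|w^l-w^*\|\le\gamma/4$ with probability at least $1/2$. Given the inputs, $l$ and the algorithm's randomness, $w^l$ takes at most $2^T$ values. Two teachers in one ball of radius $\gamma/4$ share at least $7k/8$ support coordinates. Such a ball therefore contains a fraction at most $2^k(k/n)^{7k/8}\le n^{-k/2}$ of the teachers. Hence $2^Tn^{-k/2}\ge1/2$, and $T\ge ck\ln n$.

*BP.* We use the span argument of [6]. All iterates before time $T$ lie in the span of $w^0,\mathbf x^0,\dots,\mathbf x^{T-2}$, which is independent of $w^*$. The projection of $w^*$ onto it has mean square at most $\gamma^2T/n$. By (14), $\bar{\mathcal E}(T)\ge c\gamma^2(1-T/n)$. Hence $T\ge n/2$ if $\varepsilon_0$ is small.

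*FBP.* Suppose that $T\le M$. The bound for arbitrary algorithms gives $T\ge k$. Choose $i$ uniformly from $S$, and define

$$\mathcal G=\{\|w^l\|\le1,\ |w_i^l-w_i^*|\le\delta a\},$$

where the constant $\delta\le1/16$ is fixed in Case 4. By (14) and Markov's inequality,

$$\mathbb P(\mathcal G)\ge1-C\varepsilon_0/\delta^2.$$

It suffices to prove $\mathbb P(\mathcal G)\le1-c$ in each of four cases, which together cover all $(\alpha,\lambda)$.

With probability $1/2-o(1)$, the weight $w_i^0$ has the sign opposite to $w_i^*$, and $|x_i|\le\sqrt{\ln n}$ for all $T$ steps. Call this event $\mathcal W$.

*Case 1: $\lambda\le M^{-3}$.* On $\mathcal W$, a step from $|w_i|>1$ cannot change the sign. Every other step has length at most $\lambda\sqrt{\ln n}$. So $w_i$ gets no further than $M^{-2}\sqrt{\ln n}<a/2$ past zero, and $\mathcal G$ fails.

*Case 2: $\alpha<\alpha_0$ and $\lambda\le k^{-1/3}$.* On $\mathcal W$, a sign change requires $u\le\sqrt{\ln n}\le k^{1/8}$, and hence $|w_i|\le w_-$. By (10), condition (11) holds whenever $|w_i|\le w_+$. Apply Lemma 3 at the first time that $|w_i|\le w_-$. With probability $1-o(1)$, the weight then stays below $w_+<a/2$ in modulus. Thus $\mathbb P(\mathcal G)\le1/2+o(1)$.

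*Case 3: $\alpha\ge\alpha_0$ and $\lambda\ge M^{-3}$.* Lemma 4(a), with $H=T\ge k$ and $R=1$, gives $\mathbb P(\mathcal G)=o(1)$.

*Case 4: $\lambda>k^{-1/3}$.* We show that the weight cannot remain near its target. Put

$$v=(w_i-w_i^*)/a,\qquad t=\lambda a^{-\alpha}\ge k^{-1/3},\qquad t_1=\min(t,1).$$

Then $\Delta v=t|w_i/a|^\beta\xi$. For $|v|\le2$, (10) gives $|\mathbb E_l\xi|\le Ca\le Ct$, and so

$$|\mathbb E_l\Delta v|+\mathbb E_l(\Delta v)^2\le Ct^2.\tag{15}$$

Fix a smooth even function $\psi$, nondecreasing on $[0,\infty)$, with $\psi(v)=v^2$ for $|v|\le1/2$ and $\psi(v)=1$ for $|v|\ge1$.

In every state, $\mathbb E_l\Delta\psi(v)\ge-Ct_1^2$. This is trivial if $t\ge1$. If $|v|\le2$, it follows from (15) and Taylor's formula. If $|v|>2$, a decrease requires $|\Delta v|\ge|v|/2$. This has probability at most $Ct^2$, because $|w_i/a|^\beta\le|v|+1$.

On $\mathcal G$ we have the stronger inequality

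$$\Delta\psi(v)\ge2v\,\Delta v\,\mathbf 1\{|\Delta v|\le1/4\}+\tfrac1{32}\min((\Delta v)^2,1).$$

By (15), the first term has conditional mean at least $-C\delta t_1^2$. By (8) and $\|w\|\le1$, we have $|\xi|\ge c$ with probability at least $c$. The second term therefore has mean at least $ct_1^2$. Fix $\delta$ so small that $\mathbb E_l\Delta\psi\ge ct_1^2$ on $\mathcal G$. Summing over time gives

$$1\ge Tt_1^2\big(c\,\mathbb P(\mathcal G)-C(1-\mathbb P(\mathcal G))\big).$$

Since $Tt_1^2\ge k^{1/3}$, we conclude that $\mathbb P(\mathcal G)\le1-c$.

For small $\varepsilon_0$, every case gives a contradiction. Hence $T>M$. □

**Proof of Theorem 2.** In (ii), all hidden neurons remain equal, and the network evolves as the matched network. Since $s\le n$, Proposition 1 applies.

For (i), note that $\lambda_j\le k^{-1/3}$. We show that, with probability $1-o(1)$, for every $j$, every $i\in S$ and every $l\in[s,s+M]$,

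$$|p^l_{ji}|\le1/M\quad\text{or}\quad|p^l_{ji}|\le2n^{-1/4}R_j^l.\tag{16}$$

We may assume that, throughout this window, $\|\mathbf x^l\|\le2\sqrt n$ and $|x_i^l|\le\sqrt{\ln n}$ for all $i\in S$.

*State at the onset.* The weights at time $s$ are independent of $S$. They are distributed as in a run with fair labels, observed at a uniform time. Apply Lemma 4 to that run, and take a union bound over the $hk\le M^2$ pairs $(j,i)$. With probability $1-o(1)$, the following statements hold for all $j$ and all $i\in S$:

- $|p^s_{ji}|\le n^{-1/4}R^s_j$, since at most $\sqrt n$ coordinates of each row violate this inequality.
- If $R_j^s\le M^6$ and $\lambda_j\ge M^{-3}$, then $\alpha<\alpha_0$ and $|p_{ji}^s|\le M^{60}b_j$.

*Saturated neurons do not move.* Let $\sigma_j$ be the first $l\ge s$ with $R_j^l>M^6$. Write $P_j^\circ$ for the row at that time, and $R$ for its norm. Each subsequent input has $|P_j^\circ\mathbf x|<2\sqrt R$ with probability at most $2M^{-3}$. With probability $1-O(1/M)$, this happens for no neuron during the window.

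As long as $\|P_j-P_j^\circ\|\le1/n$, we then have $|P_j\mathbf x|\ge\sqrt R$. By (8), the next step has norm at most

$$2\sqrt n\,(R+1)e^{-\sqrt R}\le n^{-2}.$$

By induction, $P_j$ stays within $1/n$ of $P_j^\circ$. In particular, neurons with $\sigma_j=s$ satisfy the second alternative in (16).

*The remaining neurons.* It suffices to prove $|p_{ji}|\le1/(2M)$ up to and including time $\sigma_j$. There are three possibilities.

If $\lambda_j<M^{-3}$, the weight starts below $M^6n^{-1/4}$ and moves by at most $M^{-2}\sqrt{\ln n}$.

If $\lambda_j\ge M^{-3}$ and $b_j=e^{-2M}$, then $\max(|p_{ji}|,w_-)$ at most doubles at each step. It stays below $2^MM^{60}e^{-2M}<1/(2M)$.

Otherwise $|p^s_{ji}|\le M^{60}w_-$, and we use Lemma 3. Suppose that (16) holds for all neurons, $R_j\le M^6$ and $|p_{ji}|\le w_+$. Consider the sum in (10). Neurons satisfying the first alternative contribute at most $C/(M(1+R_j))$ in total. Those satisfying the second contribute at most $Cn^{-1/4}$, because $\mathbb E_lf'(P_m\mathbf x)\le C/(1+R_m)$. Hence (11) holds.

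A first violation of (16) would thus require an escape from the trap while (11) holds. By Lemma 3, this has probability at most $hkM^{-30}$, which proves (16).

*Conclusion.* Under (16), $\mathbb E_{\mathbf x}|\partial z/\partial x_i|\le C/M$ for every $i\in S$. The Gaussian $L^1$ Poincaré inequality [13] states that

$$\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\;\mathbb E\|\nabla F\|$$

for a smooth Lipschitz function $F$ of a standard Gaussian vector. Apply it in the variables $\mathbf x_S$, and put $\bar z=\mathbb E[z\mid\mathbf x_{S^c}]$. This gives $\mathbb E_{\mathbf x}|z-\bar z|\le Ck/M=o(1)$. Since $\bar z$ is independent of $g(w^*\cdot\mathbf x)$, we obtain $\mathcal E\ge\mathcal E_0-o(1)$ throughout the window. □

## 4. Comparison of the Three Algorithms

Table 1 summarizes Theorem 1.

**Table 1.** Examples needed by the matched network to reach a small fixed average excess error.

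| Algorithm | General $k$ in Assumption 2 | $k=\lceil\ln^5n\rceil$ |
|---|---|---|
| BP | at least $n/2$ | at least $n/2$ |
| FBP, best order | $\exp(\Theta(\sqrt{\ln n\ln k}))$ | $\exp(\Theta(\sqrt{\ln n\ln\ln n}))$ |
| MIF | $\Theta(k\ln n)$ | $\Theta(\ln^6n)$ |

In the last column, each algorithm is superpolynomially better than the one above it.

A gap also remains when the order does not depend on $n$. Fix $\alpha\le10^{-8}$ and take $k=\lceil n^\alpha\rceil$. By Proposition 1, MIF of order $\alpha$ needs $O(n^{6\alpha}\ln n)$ examples. By Theorem 1, every single order needs at least $n^{\sqrt\alpha/1000}$, which is polynomially larger.

The results have several limitations:

- They are asymptotic, and the constants have not been optimized. No experiments are reported.
- They concern on-line updates, whereas the analysis in [3] concerns batch updates. The trap is caused by gradient noise, and we expect large batches to weaken it.
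- Learning-rate schedules and trainable output weights are not covered.
- Proposition 1 requires $\alpha\le1/20$, so it does not explain the value $\alpha=0.6$ selected on MNIST in [3].

## 5. Conclusions

For on-line learning of a sparse noisy neuron, with a constant learning rate and fixed output weights, the mixed gradient attains the optimal number of examples up to a constant factor, and no single order does. The fractional term keeps irrelevant weights small, and the integer term allows relevant weights to leave zero. After a period of uninformative labels, widening the network within the range of Theorem 2 does not substitute for the integer term. Whether a comparable gap persists when both layers are trained remains open.
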